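\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\hU}{\widehat U}
\newcommand{\tail}{\overline\Pi}

\begin{document}

\title{\bf\Large Optimal dividend problems with capital injections and L\'evy returns on investment: crashes or log-convex claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad This paper treats the choice of dividends, capital injections and a closing time for a company whose cash flow and return on investment form a two-dimensional L\'evy process with finite means. The jumps of the return exceed $-1$, its mean is below the discount rate, and a unit of capital costs more than a unit of dividends yields. Two classes of models are solved. In the first, the cash flow has no negative jumps, while the return may jump in both directions and may depend on the cash flow. In the second, the return has no negative jumps, while the cash flow may jump in both directions, provided that its negative jumps have a log-convex tail and do not coincide with jumps of the return. In both classes the value function is concave, and it is optimal to pay dividends at a constant barrier and to cover deficits up to a constant cap. The cap is positive exactly when the cost of capital is below a threshold given by the problem without injections, for which a barrier is also optimal. An example without injections shows that barrier optimality can fail when exponential claims and negative jumps of the return are both present.

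\medskip
\noindent{\it Key words and phrases.} Barrier strategy, capital injection, dual model, HJB equation, L\'evy process, log-convexity, stochastic return on investment.

\section{\normalsize INTRODUCTION}

The dividend problem of De Finetti [6] asks how a company should distribute its surplus when payments stop at ruin. For a spectrally negative L\'evy surplus, Azcue and Muler [3] showed that a single barrier need not be optimal. Loeffen [9] proved that it is optimal if the claims have a completely monotone density, and Loeffen and Renaud [11] weakened this to a log-convex tail. L\'evy processes with two-sided jumps were considered by Yuen and Yin [20]. If the owners may also inject capital, they must decide whether to rescue the company. L{\o}kka and Zervos [12] found that for Brownian motion they should do so either always or never. Zhu and Yang [21] extended this alternative to diffusions, and Gu\'erin et al.\ [8] recently obtained it for diffusions with absolutely continuous dividends. Gajek and Kuci\'nski [7] showed that, for a spectrally negative L\'evy process with a log-convex tail, deficits should be covered only up to a cap. Loeffen and Palmowski [10] extended that result to injections which cost more below zero than above it. For the dual model, where all jumps are upward, see Avanzi et al.\ [2] and Bayraktar et al.\ [4]. Noba [13] treated two-sided L\'evy processes with compulsory injections.

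Less is known for models with jumps in which the surplus earns a return, as in Paulsen [14], since the fluctuation theory of L\'evy processes is then unavailable. Paulsen and Gjessing [15] and Yin and Wen [18] studied the values of barrier strategies in such models. Albrecher and Thonhauser [1] proved the optimality of a barrier for exponential claims and constant interest. The work closest to ours is that of Yin and Yuen [19]. Their main theorem states the L{\o}kka--Zervos alternative for a compound Poisson dual model with diffusion whose return is a Brownian motion with drift.

In this paper, the cash flow and the return form a two-dimensional L\'evy process with finite means. We assume that the jumps of the return exceed $-1$, that its mean is below the discount rate, and that transaction costs are present. Our main result, Theorem 6.1, goes beyond [19] in two ways. First, the alternative holds for every cash flow without negative jumps and every such return. The surplus may thus suffer proportional crashes, and no condition on their law is needed. Second, if there are no crashes, the cash flow may also contain claims with a log-convex tail, occurring separately from the jumps of the return. A barrier with a cap on injections is then optimal. For finite means, this carries the result of [7] over to models with random returns and arbitrary gains. Infinite activity, infinite variation and degenerate Gaussian parts are allowed throughout. Example 5.1 shows that, in the problem without injections, claims and crashes cannot in general be combined. We do not treat the two cost rates of [10], and the barrier is obtained by a construction, not in closed form.

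Section 2 describes the model. Section 3 solves the problem for nondegenerate jump-diffusions by maximum principles, and Section 4 passes to general L\'evy processes. Section 5 deals with the problem without injections. Section 6 determines when injections should be used.

\section{\normalsize Problem formulation}

Let $(P,R)$ be a two-dimensional L\'evy process, started at the origin, with respect to a filtration satisfying the usual conditions. Here $P$ is the cash flow and $R$ is the return on investment. We assume that $\mu=E[P_1]$ and $r=E[R_1]$ exist and are finite, and that the L\'evy measure $\nu(dz,dw)$ is carried by $\mathbb R\times(-1,\infty)$. The Gaussian parts have volatilities $\sigma_p,\sigma_R\ge0$ and correlation $\rho\in[-1,1]$. The uncontrolled surplus solves $dU_t=dP_t+U_{t-}dR_t$, and its generator is
\begin{align*}
\cL g(x)={}&\tfrac12s(x)g''(x)+(\mu+rx)g'(x)\\
&+\int[g(x+z+xw)-g(x)-(z+xw)g'(x)]\,\nu(dz,dw),
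\end{align*}
where $s(x)=\sigma_p^2+2\rho\sigma_p\sigma_Rx+\sigma_R^2x^2$.

A negative jump of $P$ is called a \emph{claim}, and a negative jump of $R$ a \emph{crash}. Put $\tail(y)=\nu(z<-y)$ and $\Lambda(y)=\int_y^\infty\tail(t)dt$. Except in Example 5.1, one of the following conditions is assumed.
\begin{itemize}
\item[(A)] There are no claims: $\nu(z<0)=0$.
\item[(B)] There are no crashes, $\nu(z<0,\,w\ne0)=0$, and $\tail$ is positive and log-convex on $(0,\infty)$.
\end{itemize}
The model of [19] satisfies (A). Under (B), the claim sizes have the L\'evy density $\pi=\theta\tail$, where $\theta=-(\log\tail)'_+$ is nonnegative and nonincreasing.

A strategy is a triple $\xi=(L,G,\tau)$. The cumulative dividends $L$ and injections $G$ are adapted, nondecreasing and right-continuous, with $L_{0-}=G_{0-}=0$. The closing time $\tau\in[0,\infty]$ is a stopping time. For initial capital $x\ge0$, the controlled surplus solves
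$$U_t=x+P_t+\int_0^tU_{s-}dR_s-L_t+G_t.$$
We write $\hU_t=U_t+\Delta L_t-\Delta G_t$ for the surplus before the owners act at time $t$. Thus $\hU_0=x$, and $\hU_t=U_{t-}(1+\Delta R_t)+\Delta P_t$ for $t>0$.

Let $\delta>0$ be the discount rate. A strategy is admissible if $U\ge0$ on $[0,\tau)$ and $E\int_{[0,\tau)}e^{-\delta t}dG_t<\infty$. So a deficit must be covered at once, or the company is closed. The performance function is
$$V(x;\xi)=E\Big[\int_{[0,\tau)}e^{-\delta t}(\alpha\,dL_t-\beta\,dG_t)+\alpha e^{-\delta\tau}\hU_\tau^+\Big].$$
The last term is the final dividend. Terms evaluated at an infinite time are zero. Let $\Xi$ be the set of admissible strategies, and let $\Xi_d$ consist of those with $G\equiv0$. The value functions are
$$V_*(x)=\sup_{\xi\in\Xi}V(x;\xi),\qquad V_d(x)=\sup_{\xi\in\Xi_d}V(x;\xi).$$
We assume throughout that
\begin{equation}\label{stand}
0<\alpha<\beta<\infty,\qquad q:=\delta-r>0,
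\end{equation}
and we put $K=\max\{1,(\mu+\Lambda(1))/q\}$. After dividing by $\alpha$, we may take $\alpha=1$. We do so everywhere except in the statement of Theorem 6.1.

Let $Z=\mathcal E(R)$ be the stochastic exponential of $R$. It is bounded away from zero on bounded time intervals. Write the uncontrolled surplus started at zero as $ZY$. The product rule gives
\begin{equation}\label{rep}
U_t=Z_t(x+Y_t+k_t),\qquad \hU_t=Z_t(x+Y_t+k_{t-}),
\end{equation}
where $k_t=\int_{[0,t]}Z_s^{-1}d(G-L)_s$.

To define barrier strategies we use Theorem 2.6 of Burdzy et al.\ [5]. It states that the Skorokhod problem for a c\`adl\`ag path between two separated c\`adl\`ag boundaries has a unique solution. The solution is non-anticipating, and it is continuous in the path and the boundaries under locally uniform convergence. For $b>0$, apply this on bounded time intervals to $x+Y$ and $[0,b/Z]$. By \eqref{rep} we obtain $(U^b,L^b,G^b)$ such that $0\le U^b\le b$, $dL^b$ is carried by $\{U^b=b\}$, and $dG^b$ is carried by $\{U^b=0\}$.

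For $b=0$, put $U^0\equiv0$ and $k^0=-x-Y$. Then $dP=-Z_-dk^0-d[Z,k^0]$, so $k^0$ has finite variation exactly when $P$ has. In that case, let $L^0$ and $G^0$ be the positive and negative variations of $x+P$, with $L^0_0=x$. We call the remaining case, where $b=0$ and $P$ has infinite variation, \emph{degenerate}.

Define $\xi_{a,b}=(L^b,G^b,\tau_{a,b})$, where
$$\tau_{0,b}=\inf\{t:G^b_t>0\},\qquad \tau_{a,b}=\inf\{t:\hU^b_t<-a\}\quad(a>0).$$
Thus $\xi_{0,b}$ is the barrier strategy run until ruin, which we regard as an element of $\Xi_d$. For $a>0$, the strategy $\xi_{a,b}$ covers deficits up to the cap $a$. In the degenerate case only $\xi_{0,0}$ is defined, and it means closing at time zero. At a finite closing time $\tau_{a,b}$ we have $U^b=0$, and also $\hU^b\le0$ if $b>0$.

\medskip
\noindent{\bf Remark 2.1.} No upper bound on $r$ is stated in [19], but one is needed. Suppose that we pay nothing, and close at ruin or at time $1$. By \eqref{rep}, $E[Z_1]=e^r$ and Fatou's lemma, this yields at least $(e^{r-\delta}-o(1))x$ as $x\to\infty$. A barrier strategy yields $x+O(1)$. Hence no barrier is optimal for all $x$ if $r>\delta$. We do not treat $r=\delta$, and we use no result of [19].

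\medskip
We shall use It\^o's formula in the following form. Let $g$ be Lipschitz on $\mathbb R$. Assume that $g\in C^2(\mathbb R)$, or that $\nu$ is finite and the restriction of $g$ to $[0,\infty)$ is $C^2$. Let $\zeta$ be a bounded stopping time such that $U$ is nonnegative and bounded by a constant on $[0,\zeta)$. Splitting each jump at $\hU_t$ gives
\begin{align}
e^{-\delta\zeta}g(\hU_\zeta)={}&g(x)+\int_0^\zeta e^{-\delta t}(\cL-\delta)g(U_t)dt+\int_0^\zeta e^{-\delta t}g'(U_t)\,d(G^c-L^c)_t\nonumber\\
&+\sum_{0\le t<\zeta}e^{-\delta t}[g(U_t)-g(\hU_t)]+M_\zeta,\label{ito}
\end{align}
where $c$ denotes the continuous part. The stopped local martingale $M$ has mean zero, because its Brownian and small-jump parts are square integrable and its large-jump part has integrable variation.

Put $D=\sup_te^{-\delta t}(|\Delta P_t|+|\Delta R_t|)$. The discounted sum of the jumps larger than $1$ is integrable. Hence $E[D]<\infty$, and the expression under the supremum tends to zero as $t\to\infty$. Let $C_0=|\mu|/\delta+E[D]$.

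\begin{lemma}\label{basic}
{\rm(i)} Outside the degenerate case, $E\int_{[0,\infty)}e^{-\delta t}d(L^b+G^b)_t<\infty$. In particular, $\xi_{a,b}$ is admissible.

{\rm(ii)} Let $\xi\in\Xi$, with $U$ bounded by a constant on $[0,\tau)$, and put
\begin{equation}\label{I}
I(\tau)=x+E\Big[\int_0^\tau e^{-\delta t}(\mu-qU_t)dt+e^{-\delta\tau}\hU_\tau^-\Big].
\end{equation}
Then $I(\tau)\le x+C_0$, and
\begin{align}
I(\tau)&=E\Big[\int_{[0,\tau)}e^{-\delta t}d(L-G)_t+e^{-\delta\tau}\hU_\tau^+\Big]\nonumber\\
&=V(x;\xi)+(\beta-1)E\int_{[0,\tau)}e^{-\delta t}dG_t.\label{id}
\end{align}
\end{lemma}

\noindent{\bf Proof.} For (ii), use \eqref{ito} with $g(y)=y$ and $\zeta=\tau\wedge T$, and let $T\to\infty$. The bound follows from $\hU_\tau^-\le|\Delta P_\tau|$.

For (i) with $b>0$, take $g\in C^2(\mathbb R)$ with $g'=1$ on $(-\infty,0]$ and $g'=0$ on $[b,\infty)$, and take $\zeta=T$. The control terms in \eqref{ito} add up to $\int_{[0,T)}e^{-\delta t}dG^b_t$. The expectations of the other terms are bounded in $T$. This proves the assertion for $G^b$, and (ii) gives it for $L^b$. For $b=0$, the variation of $P$ is a subordinator with finite mean. \hfill$\Box$

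\section{\normalsize Optimal dividend problem for a regular jump-diffusion}

In this section the model is \emph{regular}, which means that $\lambda=\nu(\mathbb R^2)<\infty$ and $\inf_{x\ge0}s(x)>0$. With $m(x)=\mu+rx-\int(z+xw)\,d\nu$, we have
$$\cL g(x)=\tfrac12s(x)g''(x)+m(x)g'(x)+\int[g(x+z+xw)-g(x)]\,d\nu.$$
Derivatives at the endpoints of an interval are one-sided.

\subsection*{\normalsize 3.1 HJB equation and verification lemma}

We look for a function $v$ on $\mathbb R$, of class $C^2$ on $[0,\infty)$, such that
\begin{gather}
\max\{(\cL-\delta)v(x),\ 1-v'(x),\ v'(x)-\beta\}=0,\quad x\ge0,\label{hjb}\\
\max\{-v(0),\ v'(0)-\beta\}=0,\qquad v(y)=(v(0)+\beta y)^+,\quad y<0.\label{bc}
\end{gather}
As in [7], the values on the negative half-line express the choice between covering a deficit and closing.

\begin{lemma}[Verification Lemma]\label{ver}
If $v$ satisfies \eqref{hjb} and \eqref{bc}, then $v(x)\ge V(x;\xi)$ for all $x\ge0$ and $\xi\in\Xi$.
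\end{lemma}

\noindent{\bf Proof.} The function $v$ is $\beta$-Lipschitz, and $v(y)\ge y^+$. For $t<\tau$ we have $U_t\ge0$, so
$$v(U_t)+\Delta L_t\le v(U_t+\Delta L_t)=v(\hU_t+\Delta G_t)\le v(\hU_t)+\beta\Delta G_t.$$
Apply \eqref{ito} at $\zeta=\tau\wedge n\wedge\inf\{t:U_t>n\}$. It gives
\begin{equation}\label{dp}
v(x)\ge E\Big[\int_{[0,\zeta)}e^{-\delta t}(dL_t-\beta\,dG_t)+e^{-\delta\zeta}v(\hU_\zeta)\Big].
\end{equation}
As $n\to\infty$, these times increase to $\tau$, and they eventually equal $\tau$ if $\tau<\infty$. Monotone convergence and Fatou's lemma finish the proof. \hfill$\Box$

\subsection*{\normalsize 3.2 Construction of a candidate solution}

\begin{lemma}\label{exist}
For each $b>0$ there is a unique continuous function $v_b$, of class $C^2$ on $[0,b]$, which satisfies \eqref{bc} and
\begin{equation}\label{bvp}
\begin{gathered}
(\cL-\delta)v_b=0\ \text{ on }[0,b],\qquad v_b'(b)=1,\\
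v_b(x)=v_b(b)+x-b,\quad x>b.
\end{gathered}
\end{equation}
Its norm in $C^3[0,b]$ is bounded for $b$ in bounded sets, and $b\mapsto v_b(b\,\cdot)$ is continuous from $(0,\infty)$ to $C^2[0,1]$.
\end{lemma}

\noindent{\bf Proof.} For $f\in C[0,b]$, consider the local problem
$$\tfrac12sg''+mg'-(\delta+\lambda)g+f=0,\quad g'(b)=1,\quad\max\{-g(0),g'(0)-\beta\}=0.$$
The first two conditions define a line of functions $g_0+t\varphi$, $t\in\mathbb R$. Here $\varphi$ solves the homogeneous equation with $\varphi(b)=1$ and $\varphi'(b)=0$. Since $\delta+\lambda>0$, we have $\varphi(0)>0>\varphi'(0)$. The maximum in the third condition therefore decreases continuously and strictly from $+\infty$ to $-\infty$ as $t$ increases. So the local problem has exactly one solution.

Let $g_1,g_2$ correspond to $f_1,f_2$, and suppose that $\psi=g_1-g_2$ has a positive maximum at $x_0$. Then $\psi'(x_0)=0$, and hence $\psi''(x_0)\le0$. This is clear for $x_0>0$. If $x_0=0$, then $g_1(0)>0$, so $g_1'(0)=\beta\ge g_2'(0)$, which forces $\psi'(0)=0$. The equation and symmetry now give
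$$\|g_1-g_2\|_\infty\le(\delta+\lambda)^{-1}\|f_1-f_2\|_\infty.$$
Given $F\in C[0,b]$ with $F(0)\ge0$, extend it to $\mathbb R$ as in \eqref{bc} and \eqref{bvp}, and take $f(x)=\int F(x+z+xw)\,d\nu$. The map $F\mapsto g$ is a contraction with constant $\lambda/(\delta+\lambda)$. Its fixed point is $v_b$.

To bound it, put $h(y)=v_b(y)-y$. Then $h$ is constant on $[b,\infty)$, and $0\le h(y)\le h(0)+|y|$ for $y\le0$. The equation reads $\delta h(x)=\mu-qx+\cL h(x)$. If $x_0\in(0,b]$ maximizes $h$ over $[0,\infty)$, then $h'(x_0)=0$ and $h''(x_0)\le0$, so
\begin{equation}\label{bound}
\delta h(x_0)+qx_0\le\mu+\Lambda(x_0).
\end{equation}
A positive maximum cannot occur at $0$, since $h(0)>0$ implies $h'(0)=\beta-1>0$. Likewise, a negative minimum occurs at some $x_0\in(0,b]$, and there $\delta h(x_0)\ge\mu-qx_0$. Hence $\delta|h|\le|\mu|+\Lambda(0)+qb$ on $[0,b]$. The equation, the condition $v_b'(b)=1$ and Gronwall's inequality then bound $v_b'$ and $v_b''$.

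The function $\int v_b(x+z+xw)\,d\nu$ has the bounded derivative $\int(1+w)v_b'(x+z+xw)\,d\nu$. This derivative is continuous in $x\ge0$. Indeed, $v_b'$ is continuous on $[0,\infty)$, and the part with $z<0$ is the convolution of a bounded function with the integrable density $\pi$. Differentiating the equation gives the $C^3$ bound. Continuity in $b$ follows from the Arzel\`a--Ascoli theorem and uniqueness. \hfill$\Box$

\medskip
As is usual for diffusions (see Shreve et al.\ [17]), we study the equation for the derivative. Put $u=v_b'$ and $a=v_b(0)/\beta$. By \eqref{bc}, $u=0$ on $(-\infty,-a)$ and $u=u(0)$ on $(-a,0)$. For $x\ge0$, define
\begin{align*}
J(x)&=\int_{\{z\ge0\}}(1+w)[u(x+z+xw)-u(x)]\,d\nu,\\
C(x)&=\int_0^\infty[u(x-t)-u(x)]\pi(t)dt,
\end{align*}
with $C\equiv0$ under (A). Since $m'=r-\int w\,d\nu$, on each of $[0,b]$ and $(b,\infty)$ we have
\begin{equation}\label{der}
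\big((\cL-\delta)v_b\big)'=\tfrac12su''+(m+\tfrac12s')u'+J+C-qu.
\end{equation}
This expression vanishes on $[0,b]$.

The next lemma compares two points after weighting by a ratio of tails. A device of this kind is applied to renewal equations in the proof of Theorem 2 of [10].

\begin{lemma}\label{lc}
Assume {\rm(B)}. Let $0<x<y$ and $u(x)\le u(y)$. Suppose that $u\ge u(x)$ on $(-a,x)$ and $u\le u(y)$ on $(x,y)$. Then $C(y)\le C(x)^+$.
\end{lemma}

\noindent{\bf Proof.} Put $\gamma=\tail(y+a)/\tail(x+a)\in(0,1]$. For $-a<t<x$, log-convexity gives $\tail(y-t)\le\gamma\tail(x-t)$ and $\theta(y-t)\le\theta(x-t)$. Thus $\pi(y-t)\le\gamma\pi(x-t)$, and
\begin{align*}
C(y)&=\int_{-a}^y[u(t)-u(y)]\pi(y-t)dt-u(y)\tail(y+a)\\
&\le\int_{-a}^x[u(t)-u(x)]\pi(y-t)dt-u(x)\tail(y+a)\le\gamma C(x).\tag*{$\Box$}
\end{align*}

Let $\mathcal B=\{b>0:v_b'\ge1\text{ on }[0,b]\}$.

\begin{lemma}\label{conc}
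If $b\in\mathcal B$, then $v_b$ is concave on $[0,\infty)$. In particular, $1\le v_b'\le\beta$ there.
\end{lemma}

\noindent{\bf Proof.} Outside $(0,b)$ we have $u\le u(0)$. At a global maximum of $u$ inside $(0,b)$, the right side of \eqref{der} would be at most $-qu<0$. Hence $u\le u(0)$ everywhere.

Suppose that $\omega=\max_{0\le x\le y}[u(y)-u(x)]$ is positive, and let $(x,y)$ attain it. Since $1\le u\le u(0)$ on $[0,\infty)$, we have $0<x<y<b$. The point $x$ minimizes $u$ on $[0,y]$, and $y$ maximizes $u$ on $[x,\infty)$. So $u'(x)=u'(y)=0$ and $u''(x)\ge0\ge u''(y)$. By \eqref{der},
\begin{equation}\label{two}
J(x)+C(x)\le qu(x)<qu(y)\le J(y)+C(y).
\end{equation}
For $z\ge0$ and $w>-1$ we have $0\le x+z+xw\le y+z+yw$. The definition of $\omega$ therefore gives
$$J(y)-J(x)=\int_{\{z\ge0\}}(1+w)[u(y+z+yw)-u(x+z+xw)-\omega]\,d\nu\le0.$$
Hence $C(y)>C(x)$, which is impossible under (A).

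Under (B), all the jumps in $J$ are upward, so $J(y)\le0$. Then \eqref{two} also gives $C(y)>0$. Thus $C(y)>C(x)^+$, contrary to Lemma \ref{lc}. \hfill$\Box$

\subsection*{\normalsize 3.3 Verification of optimality}

\begin{lemma}\label{fit}
If $\mu+\Lambda(0)>0$, then $\mathcal B$ has a largest element $b^*$. Moreover, $b^*\le K$ and $v_{b^*}''(b^*-)=0$.
\end{lemma}

\noindent{\bf Proof.} Let $b\downarrow0$. The bound on $v_b''$ shows that $v_b'\to1$ uniformly on $[0,b]$. So $v_b'(0)<\beta$ and $v_b(0)=0$ for small $b$, and $v_b(y)\to y^+$ uniformly on $\mathbb R$. By \eqref{bvp}, $\frac12sv_b''\to-\mu-\Lambda(0)<0$ uniformly on $[0,b]$. Hence all small $b$ belong to $\mathcal B$.

For $b\in\mathcal B$, the function $h$ is nonnegative and nondecreasing on $[0,\infty)$. So \eqref{bound} holds at $x_0=b$ and gives $qb\le\mu+\Lambda(b)$. Thus $b\le K$. By Lemma \ref{exist}, $\mathcal B$ is closed in $(0,\infty)$, so $b^*$ exists.

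Suppose that $v_{b^*}''(b^*-)<0$. By concavity, $v_{b^*}'>1$ on $[0,b^*)$. Continuity in $C^2[0,1]$ then puts a neighbourhood of $b^*$ inside $\mathcal B$, which is impossible. \hfill$\Box$

\begin{theorem}\label{reg}
Let the model be regular and satisfy {\rm(A)} or {\rm(B)}, and assume \eqref{stand}. If $\mu+\Lambda(0)>0$, put $b=b^*$ and $v=v_{b^*}$. Otherwise put $b=0$ and $v(y)=y^+$. Let $a=v(0)/\beta$. Then
$$V_*(x)=v(x)=V(x;\xi_{a,b}),\qquad x\ge0.$$
For $\xi_{a,b}$, equality holds in \eqref{dp} at every stopping time $\zeta\le\tau_{a,b}$.
\end{theorem}

\noindent{\bf Proof.} If $\mu+\Lambda(0)\le0$, then $(\cL-\delta)v(x)=\mu-qx+\Lambda(x)\le0$ for $x\ge0$. By Lemma \ref{ver}, closing at once is optimal.

Otherwise $v$ is $C^2$ on $[0,\infty)$ by Lemma \ref{fit}. Since $u\ge1$, $u(b)=1$ and $u'(b-)=0$, we have $u''(b-)\ge0$. So \eqref{der} gives $J(b)+C(b)\le q$. We claim that $J+C\le q$ on $(b,\infty)$.

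Under (A), $C\equiv0$. Also $J$ is nonincreasing on $[b,\infty)$, because $u$ equals $1$ there and is nonincreasing on $[0,\infty)$. Under (B), $J=0$ on $[b,\infty)$, and Lemma \ref{lc} gives $C(y)\le C(b)^+\le q$ for $y>b$. This proves the claim.

By \eqref{der}, $(\cL-\delta)v$ is nonincreasing on $[b,\infty)$, and it vanishes at $b$. Together with Lemma \ref{conc}, this proves \eqref{hjb}. Hence $v\ge V_*$.

Under $\xi_{a,b}$, the surplus stays in $[0,b]$, where $(\cL-\delta)v=0$. Dividends are paid only where $v'=1$. Injections before closing occur only if $a>0$, and then within $[-a,0]$, where $v$ has slope $\beta$. So \eqref{ito} gives equality in \eqref{dp} for bounded $\zeta\le\tau_{a,b}$. Dominated convergence extends it to all such $\zeta$. Finally, $v(\hU)=\hU^+=0$ at $\tau_{a,b}$, so $v(x)=V(x;\xi_{a,b})$. \hfill$\Box$

\section{\normalsize Optimal dividend problem with capital injections}

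We now drop regularity. We pass to the limit in the strategies, so that no smoothness of the limiting value function is needed.

\subsection*{\normalsize 4.1 Construction of a candidate solution}

We may assume that the filtered space carries a Brownian motion $W'$ independent of $(P,R)$. Adding one only enlarges $\Xi$, and the strategies $\xi_{a,b}$ do not use it. Let $\widetilde N$ be the compensated jump measure of $(P,R)$, and define
$$\phi_n(z,w)=\begin{cases}((z+1/n)\wedge0,\ 0),&z<0,\\(z,w)\mathbf 1_{\{|z|+|w|>1/n\}},&z\ge0,\end{cases}$$
$$(P^n_t,R^n_t)=(P_t+W'_t/n,\ R_t)-\int_0^t\!\!\int[(z,w)-\phi_n(z,w)]\,\widetilde N(ds,dz,dw).$$
This model is regular and has the same means $\mu$ and $r$. Its jumps are $\phi_n(\Delta P,\Delta R)$, so they are no larger than the original ones. Its claim tail is $\tail(\cdot+1/n)$. Hence it inherits (A) or (B), and the bounds $K$ and $C_0$ remain valid for it.

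The differences $P^n-P$ and $R^n-R$ are martingales which tend to zero in $L^2$. When the driving semimartingales of a linear stochastic differential equation converge in this way, the solutions converge locally uniformly in probability; see Protter [16, Chapter V, Section 4]. Passing to a subsequence, we may therefore assume that
\begin{equation}\label{conv}
Z^n\to Z\quad\text{and}\quad Y^n\to Y\quad\text{locally uniformly, almost surely.}
\end{equation}

The next lemma applies to these models. It also applies to the constant sequence $(P^n,R^n)=(P,R)$.

\begin{lemma}\label{limit}
Fix $x\ge0$, and let $b_n\to b$ in $[0,K]$, with no $b_n$ degenerate for model $n$. Let $U^n,\hU^n,G^n,I_n$ refer to the barrier $b_n$ in model $n$. Let $U,\hU,G,I$ refer to the barrier $b$ in the original model. Then $\hU^n\to\hU$ locally uniformly almost surely, and
$$e_n:=E\sup_te^{-\delta t}\big(|U^n_t-U_t|+|\hU^n_t-\hU_t|\big)\to0.$$
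Also, $I_n(\zeta)-I(\zeta)\to0$ uniformly over stopping times $\zeta$. Almost surely, for all $T>0$,
\begin{equation}\label{lsc}
\int_{[0,T]}e^{-\delta t}dG_t\le\liminf_n\int_{[0,T]}e^{-\delta t}dG^n_t,
\end{equation}
where the left side means $+\infty$ in the degenerate case.
\end{lemma}

\noindent{\bf Proof.} We have $U^n\to U$ locally uniformly. For $b>0$ this follows from \eqref{conv} and [5], and for $b=0$ from $0\le U^n\le b_n$. By \eqref{rep}, also $k^n\to k$ and $\hU^n\to\hU$ locally uniformly. Both $|\hU^n_t|$ and $|\hU_t|$ are at most $x+K+(1+K)(|\Delta P_t|+|\Delta R_t|)$. The properties of $D$, dominated convergence and \eqref{I} give the assertions about $e_n$ and $I_n$.

The measures $dL^n$ and $dG^n$ are mutually singular. So $dG^n$ is $Z^n$ times the positive variation measure of $k^n$, and likewise for $G$. The positive variation over an interval is a supremum of finite sums of positive parts of increments. It is therefore lower semicontinuous under uniform convergence. Approximating the positive c\`adl\`ag weight $e^{-\delta t}Z_t$ uniformly on $[0,T]$ by step functions, we obtain \eqref{lsc}. In the degenerate case, the positive variation of $k$ on $[0,T]$ is infinite. \hfill$\Box$

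\medskip
Let $V_n,a_n,b_n$ be the function $v$ and the levels given by Theorem \ref{reg} for model $n$. The functions $V_n$ are $\beta$-Lipschitz. By Lemma \ref{basic}, $x\le V_n(x)\le x+C_0$ for $x\ge0$. Along a further subsequence,
$$V_n\to v\ \text{ locally uniformly},\qquad b_n\to b\in[0,K],\qquad a_n\to a=v(0)/\beta.$$
The limit $v$ is $\beta$-Lipschitz, is concave on $[0,\infty)$, and has slope $1$ on $[b,\infty)$. Our candidates are $v$ and $\xi_{a,b}$.

\subsection*{\normalsize 4.2 Verification of optimality}

\begin{lemma}\label{upper}
For all $x\ge0$ and $\xi\in\Xi$, we have $V(x;\xi)\le v(x)$.
\end{lemma}

\noindent{\bf Proof.} Fix $\eta>0$ and $T<\infty$. In model $n$, start from $x+\eta$, use the controls $(Z^n/Z)dL$ and $(Z^n/Z)dG$, and close at
$$\zeta_n=\tau\wedge T\wedge\inf\{t:|Y^n_t-Y_t|>\eta\ \text{ or }\ Z^n_t>2Z_t\}.$$
By \eqref{rep}, the surplus is $Z^n(x+\eta+Y^n+k)$, which is nonnegative before $\zeta_n$. So this strategy is admissible, and its value is at most $V_n(x+\eta)$.

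By \eqref{conv}, almost surely $\zeta_n=\tau\wedge T$ for large $n$. Apply Fatou's lemma to the dividends and dominated convergence to the injections. This gives
$$V(x;(L,G,\tau\wedge T))\le v(x+\eta).$$
Now let $\eta\downarrow0$, and then let $T\to\infty$ as in Lemma \ref{ver}. \hfill$\Box$

\begin{theorem}\label{with}
Assume \eqref{stand} and either {\rm(A)} or {\rm(B)}. Then $V_*$ is concave and $\beta$-Lipschitz. There is $b\in[0,K]$ such that, with $a=V_*(0)/\beta$,
$$V_*(x)=V(x;\xi_{a,b}),\qquad x\ge0.$$
\end{theorem}

\noindent{\bf Proof.} By Lemma \ref{upper}, it suffices to show that $\xi_{a,b}$ is defined and that $V(x;\xi_{a,b})\ge v(x)$. If $a=b=0$, then $v(x)=x$, and $\xi_{0,0}$ pays $x$ at time zero. Since $b_n=0$ implies $a_n=0$, in the other cases we may assume that all $b_n$ are positive. We use the notation of Lemma \ref{limit}, and write $\tau_n$ for the optimal closing time in model $n$.

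\emph{Case $a>0$.} Let $\tau=\inf\{t:\hU_t<-a\}$. On a bounded interval there are only finitely many times with $\hU_t<-a/2$, since each requires a claim larger than $a/2$. In particular, $\tau>0$. Claims have a density, so the compensation formula shows that almost surely $\hU_t\ne-a$ for all $t$. Consequently $\tau_n=\tau$ for large $n$ on $\{\tau<\infty\}$, and $\tau_n\to\infty$ on $\{\tau=\infty\}$.

Lemma \ref{limit} and dominated convergence give $I_n(\tau_n)\to I(\tau)$. By \eqref{lsc}, Fatou's lemma and \eqref{id},
$$E\int_{[0,\tau)}e^{-\delta t}dG_t\le\liminf_nE\int_{[0,\tau_n)}e^{-\delta t}dG^n_t=\frac{I(\tau)-v(x)}{\beta-1}<\infty.$$
This excludes the degenerate case, so $\xi_{a,b}$ is defined. By \eqref{id}, the same inequality says that $V(x;\xi_{a,b})\ge v(x)$.

\emph{Case $a=0<b$.} Put $\zeta_n=\tau_n\wedge\tau_{0,b}$. If $\zeta_n<\infty$, then at least one of $\hU_{\zeta_n}$ and $\hU^n_{\zeta_n}$ is nonpositive. So both positive parts are at most $|\hU^n_{\zeta_n}-\hU_{\zeta_n}|$. The last assertion of Theorem \ref{reg} and \eqref{id} give
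$$V_n(x)\le I_n(\zeta_n)+E\big[e^{-\delta\zeta_n}V_n(\hU^n_{\zeta_n})\big]\le I_n(\zeta_n)+V_n(0)+\beta e_n.$$
In the original model, \eqref{id} gives $I(\zeta_n)\le V(x;\xi_{0,b})+e_n$. Since $V_n(0)\to0$, Lemma \ref{limit} yields $v(x)\le V(x;\xi_{0,b})$. \hfill$\Box$

\section{\normalsize Optimal dividend problem without capital injections}

\subsection*{\normalsize 5.1 Verification of optimality}

The candidate barrier is obtained by letting the cost of capital tend to infinity.

\begin{theorem}\label{without}
Assume $r<\delta$ and either {\rm(A)} or {\rm(B)}. Then $V_d$ is concave, and there is $b\in[0,K]$ such that $V_d(x)=V(x;\xi_{0,b})$ for all $x\ge0$.
\end{theorem}

\noindent{\bf Proof.} Keep the model fixed and let $\beta_n\uparrow\infty$. Let $V_n$ be the value function for the cost $\beta_n$. Let $\xi_{a_n,b_n}$ be the optimal strategy of Theorem \ref{with}, with closing time $\tau_n$. We may assume that $b_n\to b$. The functions $V_n$ are concave, decrease with $n$, and dominate $V_d$. So it suffices to prove that $\lim_nV_n(x)\le V(x;\xi_{0,b})$. If some $b_n$ is degenerate, then $V_n(x)=x$ and this is clear. Otherwise Lemma \ref{limit} applies.

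Fix $x$ and put $\tau=\tau_{0,b}$. By Lemma \ref{basic},
$$E\int_{[0,\tau_n)}e^{-\delta t}dG^n_t\le\frac{C_0}{\beta_n-1}.$$
Along a subsequence, these integrals tend to zero almost surely. The left side of \eqref{lsc} is positive for every $T>\tau$. Hence $\limsup_n\tau_n\le\tau$ almost surely. Moreover,
$$V_n(x)\le I_n(\tau_n)=I(\tau_n)+o(1).$$

If $b$ is degenerate, then $\tau_n\to0$ and $\hU^-_{\tau_n}\le|\Delta P_{\tau_n}|\to0$. By \eqref{I}, $I(\tau_n)\to x=V(x;\xi_{0,0})$.

Otherwise, use \eqref{id} together with $\hU^+\le U+\Delta L$ and $U^n_{\tau_n}=0$. This gives
$$I(\tau_n)\le E\int_{[0,\tau_n]}e^{-\delta t}dL_t+e_n.$$
By Lemma \ref{basic}(i), the reverse Fatou lemma and the right-continuity of $L$, the upper limit is at most $E\int_{[0,\tau]}e^{-\delta t}dL_t$. Since $\Delta L_\tau\le\hU_\tau^+$, this is at most $V(x;\xi_{0,b})$. \hfill$\Box$

\subsection*{\normalsize 5.2 A model with both claims and crashes}

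The following example shows that Theorem \ref{without} becomes false if crashes are admitted in (B).

\medskip
\noindent{\bf Example 5.1.} Let
$$P_t=(1+\mu)t+W_t-\sum_{i=1}^{N_t}X_i,\qquad R_t=(r+1-\varepsilon)t-(1-\varepsilon)N'_t.$$
Here $W$ is a standard Brownian motion, $N$ and $N'$ are Poisson processes of rate $1$, and the $X_i$ are exponential with mean $1$. All of these are independent. A crash multiplies the surplus by $\varepsilon\in(0,1)$. We take $0<\mu\le1/4$, $r=\mu/2$ and $\delta=r+q$ with $0<q\le1/30$. We shall choose $\mu$, $\varepsilon$ and $q$, in this order, so that no $\xi_{0,b}$ attains $V_d(x)$ for all $x$.

Lemma \ref{basic} does not use (A) or (B). For $\xi\in\Xi_d$, no deficit occurs before $\tau$. Since $\Lambda(y)=e^{-y}$, the compensation formula and \eqref{id} give, when the surplus is bounded,
\begin{equation}\label{ex}
V(x;\xi)-x=E\int_0^\tau e^{-\delta t}\big(\mu-qU_t+e^{-U_t}\big)dt.
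\end{equation}
Also, $H(x)=V_d(x)-x$ is nondecreasing, because extra capital can be paid out at once.

\emph{Choice of $\mu$.} Start from $1$, pay nothing, and close at time $1$ or on leaving $(0,2)$. The bracket in \eqref{ex} is at least $e^{-2}-1/15>0$. On $(0,2)$ the drift lies in $[0,4]$, and the total jump rate is $2$. So $E[\tau]$ is bounded below uniformly in the parameters. Hence $H(1)\ge c$ for an absolute constant $c\in(0,3/4]$. Fix $\mu=c/3$.

Let $S$ be the first crash time, and put $P^*=\sup_{t\le S}|P_t|$. By dominated convergence, we can fix $B\ge1$, independent of $\varepsilon$ and $q$, such that
\begin{equation}\label{B}
E\big[S\min\{1,e^{2P^*-B}\}\big]<c/3.
\end{equation}

\emph{Choice of $\varepsilon$.} Let $T_0$ be the first time that the uncontrolled surplus started at $B$ is negative. Every strategy in $\Xi_d$ started at $B$ has $\tau\le T_0$. On $\{S<T_0\}$, Gronwall's inequality bounds the uncontrolled surplus just after the crash by $\varepsilon(B+P^*)e^{2S}$. Started from a small $y$, this surplus is at most $y+W_t+4t$ until it leaves $[0,2]$. So its ruin time tends to zero in probability as $y\downarrow0$, uniformly in $\varepsilon$. We can therefore fix $\varepsilon$ such that
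$$2E\int_{S\wedge T_0}^{T_0}e^{-rt}dt<c/3.$$
Since $E[S]=1$, it follows from \eqref{ex} that, for all $b$ and $q$,
\begin{equation}\label{ex2}
V(B;\xi_{0,b})-B\le\frac{2c}3+E\int_0^{S\wedge\tau_{0,b}}e^{-U^b_t}dt.
\end{equation}

\emph{Choice of $q$.} Since $\mu/r=2$, there is $t_1$ with $\mu\int_0^{t_1}e^{-rt}dt>3/2$. Let $\tau_1$ be the minimum of $t_1$ and the exit time from $[0,x_2]$ of the uncontrolled surplus started at $x_1$. By \eqref{rep}, we can take $x_1\ge B$, and then $x_2$, so large that $\mu E\int_0^{\tau_1}e^{-rt}dt>3/2$. By \eqref{ex}, $H(x_1)>3/2$ for small $q$. Fix such a $q$.

Now let $b\ge B$ and start from $B$. Before $S\wedge\tau_{0,b}$ the investment income is nonnegative. Looking back to the last visit to $b$, or to time zero if there is none, we get $U^b_t\ge B-2P^*$. By \eqref{B} and \eqref{ex2},
$$V(B;\xi_{0,b})-B<c\le H(1)\le H(B).$$
If instead $b<B$, then \eqref{ex2} gives
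$$V(x_1;\xi_{0,b})-x_1=V(B;\xi_{0,b})-B\le\frac{2c}3+1\le\frac32<H(x_1).$$
Thus every barrier strategy is strictly suboptimal at $B$ or at $x_1$. \hfill$\Box$

\section{\normalsize Solution to the general problem}

It remains to decide when the optimal cap is positive. Since $V_d$ is concave and nonnegative, the limit
$$\beta^*=\lim_{x\downarrow0}\frac{V_d(x)}{x}$$
exists, possibly as $+\infty$. It equals $V_d'(0+)$ if $V_d(0+)=0$, and it is infinite otherwise. It does not depend on $\beta$.

\begin{theorem}
Let $(P,R)$ be a L\'evy process with finite means and $\Delta R>-1$ which satisfies {\rm(A)} or {\rm(B)}. Let $\delta>\max\{r,0\}$ and $0<\alpha<\beta<\infty$. Then $V_*$ is concave, and there is a barrier $b\in[0,K]$ for which the following holds.
\begin{itemize}
\item[\rm(i)] If $\beta\ge\beta^*$, then $V_*=V_d$ and $V_*(0)=0$. The strategy $\xi_{0,b}$, which never injects capital, is optimal for every $x\ge0$.
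\item[\rm(ii)] If $\beta<\beta^*$, then $a=V_*(0)/\beta$ is positive, and $\xi_{a,b}$ is optimal for every $x\ge0$. Under {\rm(A)}, this strategy keeps the surplus in $[0,b]$ forever. Under {\rm(B)}, it does so until the first deficit larger than $a$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} We again take $\alpha=1$. Under (A), $\hU^b\ge0$, so $\tau_{a,b}=\infty$ for $a>0$. By Theorem \ref{with}, it only remains to show that $V_*(0)>0$ if and only if $\beta<\beta^*$.

If $V_*(0)=0$, then Theorem \ref{with} gives $V_d(x)=V_*(x)\le\beta x$. Hence $\beta^*\le\beta$.

Suppose that $V_*(0)>0$, and let $\xi_{a,b}$ be the strategy of Theorem \ref{with}. Its dividends on $[0,\tau_{0,b}]$ are worth at most $V(x;\xi_{0,b})\le V_d(x)$. At $\tau_{0,b}$ the company either closes or starts afresh from zero. By the strong Markov property,
\begin{equation}\label{renew}
V_*(x)\le V_d(x)+V_*(0)\,E\big[e^{-\delta\tau_{0,b}}\big].
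\end{equation}
If $V_d(0)>0$, then $\beta^*=\infty$ and we are done. Otherwise \eqref{renew} forces $\tau_{0,b}=0$ almost surely when $x=0$. For this initial capital, therefore, $g_t=\int_{[0,t]}Z_s^{-1}dG^b_s$ is positive for all $t>0$.

Now start from $\eta>0$. Keep the dividends and the closing time $\tau_{a,b}$ of the strategy started at zero, but inject only $Z_t\,d(g_t-\eta)^+$. Since $\eta+(g-\eta)^+\ge g$, formula \eqref{rep} shows that this strategy is admissible. Together with \eqref{renew}, this gives
$$\frac{V_d(\eta)}\eta\ge\frac{V_*(\eta)-V_*(0)}\eta\ge\beta E\Big[\frac1\eta\int_{[0,\tau_{a,b})}e^{-\delta t}Z_t\,d(g_t\wedge\eta)\Big].$$
As $\eta\downarrow0$, the time at which $g$ reaches $\eta$ tends to zero. Since $\tau_{a,b}>0$ and $Z_{0+}=1$, the expression in brackets tends to $1$ almost surely. Fatou's lemma gives $\beta^*\ge\beta$.

Finally, $V(0;\xi_{a,b})$ remains positive when $\beta$ is replaced by a slightly larger $\beta'$. Applying what we have just proved to $\beta'$, we obtain $\beta^*\ge\beta'>\beta$. \hfill$\Box$

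\end{document}
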